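# Distributed Nonlinear Observers with Centralized Circle Criterion Performance on Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed $\mathcal H_\infty$ estimation for a linear plant with a Lipschitz nonlinearity and continuous nondecreasing scalar nonlinearities of unbounded slope. Wu and Allgöwer gave sufficient conditions for this problem on undirected graphs, in the form of coupled bilinear matrix inequalities. We show that the LMI of the centralized circle criterion suffices on every fixed, strongly connected directed graph, with no loss in the certified performance level. Our estimators have the order of the plant and use high gains and several evaluations of the nonlinearity. For the original estimator structure, the same LMI is necessary and sufficient for a quadratic certificate, provided the graph is undirected and connected and the monotone nonlinearities enter through a matrix of full column rank.

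## 1 Introduction

In distributed estimation, several agents reconstruct the state of one plant from partial measurements and from messages sent by their neighbours. For linear plants, LMI designs with $\mathcal H_\infty$ guarantees were given in [2], and existence results on directed graphs in [3], [4], [5]. Strong diffusive coupling leads to simple designs [6], [7] and recovers the centralized Kalman filter in the limit [8].

Nonlinear results rest on structural or growth assumptions, such as incremental homogeneity [9], triangular forms [10], [11], or Lipschitz bounds combined with local contraction [12]. The centralized observer of Arcak and Kokotović [13] needs no bound on the slope of a monotone nonlinearity. Instead it requires a strictly positive real (SPR) error system. This observer is hard to distribute, because the SPR condition contains an equality, and any error in that equality is multiplied by an arbitrarily large slope.

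The closest work is that of Wu and Allgöwer [1], who impose the SPR equality on the whole network. Their main result, Theorem 3 of [1], is a nonconvex sufficient condition for undirected graphs, and their Corollary 1 identifies an obstruction on directed graphs. It is left open when the condition is feasible and how much performance distribution costs.

We improve this theorem in two steps.

* Theorem 1 keeps the estimators of [1]. On a connected undirected graph, and under a rank assumption, they admit a quadratic certificate of level $\gamma$ if and only if the centralized LMI is feasible at that level.
* Theorem 2, the main result, removes the rank assumption and allows any fixed directed graph, with one LMI for each strongly connected component. It uses a new nonlinear coupling and a nonquadratic storage function. Its hypothesis follows from that of [1, Theorem 3], and it also holds in cases where the estimators of [1] have no quadratic certificate at any level.

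Section 2 states the problem. Section 3 treats quadratic certificates and shows their limits. Section 4 constructs the storage function that is used in Section 5 to prove the main result. Section 6 returns to the examples.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. We use Finsler's lemma in the following form. If a quadratic form $F$ is negative definite on the null space of a positive semidefinite form $F'$, then $F-\kappa F'$ is negative definite for all large $\kappa$.

### 2.1 Communication graphs

The graph $\mathcal G$ on $\{1,\dots,N\}$ is fixed and may be directed. Node $k$ receives data from the nodes in $\mathcal N_k$. A *component* always means a strongly connected component.

For each edge inside a component, choose a directed cycle containing it. Let $\omega_{kj}$ be the number of chosen cycles that use the edge from $j$ to $k$. Then $\omega_{kj}>0$ exactly on the edges inside components, and

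$$\sum_j\omega_{kj}=\sum_j\omega_{jk}\qquad\text{for all }k. \tag{1}$$

### 2.2 System model

As in [1], the plant is

$$
\begin{aligned}
\dot x&=f(x)+g(u)+B_ww,\qquad y_k=C_kx,\\
f(x)&=Ax+B_\phi\phi(Hx)+B_\theta\theta(\widetilde Hx),
\end{aligned}\tag{2}
$$

with $x\in\mathbb R^n$ and $w\in\mathcal L_2$. The matrix $C$ stacks the $C_k$. The nonlinearities and the locally integrable signal $g(u)$ are known at every node.

For some $\tau>0$, we assume $\tau|\theta(v)-\theta(v')|\le|v-v'|$ for all $v,v'$. The entries of $\phi(Hx)$ are $\phi_i(H_ix)$, where $H_i$ is row $i$ of $H$ and $\phi_i$ is continuous and nondecreasing. Hence

$$\phi_i(s)-\phi_i(s')=\beta\,(s-s')\quad\text{for some }\beta=\beta(i,s,s')\ge0. \tag{3}$$

No upper bound on $\beta$ is assumed. Column $i$ of $B_\phi$ is denoted $B_{\phi,i}$.

Solutions are understood in the sense of Carathéodory. They need not be unique, and our bounds hold for all of them. We take the plant solution to exist on $[0,\infty)$. The proofs give the same bounds on any interval on which it exists, so Assumption 1 of [1] can be used to exclude finite escape in closed loop.

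### 2.3 Problem statement

Let $e_k=x-\hat x_k$, let $e$ stack these errors, and fix weights $W_k\ge0$ and a level $\gamma>0$.

**Problem 1** ([1])**.** Find estimators, with node $k$ using only $u$, $y_k$ and the estimates of the nodes in $\mathcal N_k$, such that

1. $e\to0$ exponentially when $w=0$, and
2. for some $I_0$ bounded by a constant multiple of $|e(0)|^2$,

$$\sum_{k=1}^N\int_0^\infty e_k^\top W_ke_k\,dt\le N\gamma^2\|w\|_{\mathcal L_2}^2+I_0. \tag{4}$$

## 3 A quadratic approach

### 3.1 Design conditions

Let the columns of $Z$ be a basis of a subspace $\mathcal U\subseteq\mathbb R^n$, and let $W\ge0$. We say that $\mathrm{CC}(\mathcal U,W,\gamma)$ holds if there are $P>0$, a diagonal $\Lambda>0$ and $\nu\ge0$ such that

$$(B_\phi^\top P+\Lambda H)Z=0, \tag{5}$$

$$
\begin{bmatrix}
Z^\top(PA+A^\top P+W+\nu\widetilde H^\top\widetilde H)Z&Z^\top PB_\theta&Z^\top PB_w\\
*&-\nu\tau^2I&0\\
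*&*&-\gamma^2I
\end{bmatrix}<0. \tag{6}
$$

Empty blocks are omitted. These conditions are linear in $(P,\Lambda,\nu,\gamma^2)$. Inequality (6) says that the form

$$
\begin{aligned}
q(\xi,\Delta,w)={}&2\xi^\top P(A\xi+B_\theta\Delta+B_ww)+\xi^\top W\xi\\
&+\nu\big(|\widetilde H\xi|^2-\tau^2|\Delta|^2\big)-\gamma^2|w|^2
\end{aligned}\tag{7}
$$

is negative definite when $\xi$ is restricted to $\mathcal U$.

The estimators of [1] are

$$
\begin{aligned}
\dot{\hat x}_k={}&A\hat x_k+B_\phi\phi(v_k)+B_\theta\theta(\widetilde H\hat x_k)+g(u)\\
&+L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}K_{kj}(\hat x_j-\hat x_k),\\
v_k={}&H\hat x_k+\widetilde L_k(y_k-C_k\hat x_k)+\sum_{j\in\mathcal N_k}\widetilde K_{kj}(\hat x_j-\hat x_k).
\end{aligned}\tag{8}
$$

Define

$$
\begin{aligned}
(\mathbf Ke)_k&=L_kC_ke_k+\sum_{j\in\mathcal N_k}K_{kj}(e_k-e_j),\\
z_k=Hx-v_k&=(H-\widetilde L_kC_k)e_k-\sum_{j\in\mathcal N_k}\widetilde K_{kj}(e_k-e_j).
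\end{aligned}
$$

A *quadratic certificate of level $\gamma$* for (8) consists of a matrix $\mathbf P=[P_{kj}]>0$, diagonal matrices $\Lambda_k>0$ and numbers $\nu_k\ge0$ such that

$$B_\phi^\top(\mathbf Pe)_k=-\Lambda_kz_k\qquad\text{for all }e\text{ and }k, \tag{9}$$

and such that the following form is negative definite in $(e,\Delta_1,\dots,\Delta_N,w)$:

$$
\begin{aligned}
\sum_k\Big[&2(\mathbf Pe)_k^\top\big(Ae_k-(\mathbf Ke)_k+B_\theta\Delta_k+B_ww\big)+e_k^\top W_ke_k\\
&+\nu_k\big(|\widetilde He_k|^2-\tau^2|\Delta_k|^2\big)-\gamma^2|w|^2\Big].
\end{aligned}\tag{10}
$$

Certified estimators solve Problem 1. Indeed, by (3) and (9), the terms containing $\phi$ contribute a nonpositive amount to the derivative of $e^\top\mathbf Pe$. The remaining terms are bounded by (10) with $\Delta_k=\theta(\widetilde Hx)-\theta(\widetilde H\hat x_k)$.

**Remark 1.** The conditions of [1, Theorem 3] give a certificate with $\Lambda_k=I$ and $\nu_k=1$ on each component. The SPR equations there are (9), and the local positivity conditions sum to $\mathbf P>0$. Summing the local performance inequalities shows that (10) is negative definite, because their terms $\pi_kP_k$ cancel.

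**Theorem 1 (Exact convex condition).** *Let $W=\frac1N\sum_kW_k$.*

*(a) On any graph, if (8) has a quadratic certificate of level $\gamma$ for some gains, then $\mathrm{CC}(\ker C,W,\gamma)$ holds.*

*(b) The converse holds if $N=1$. It also holds if $\mathcal G$ is undirected and connected and $B_\phi$ has full column rank. In the latter case the gains can be chosen as in (12), with $P_{kj}=0$ for distinct nonadjacent nodes.*

The case $N=1$ identifies $\mathrm{CC}(\ker C,W,\gamma)$ as the centralized circle criterion design of [13], with performance terms added and the gains eliminated.

**Proof.** (a) Let $P=\frac1N\sum_{k,j}P_{kj}>0$, and let $\Lambda$ and $\nu$ be the averages of the $\Lambda_k$ and the $\nu_k$. For $e=\mathbf 1\otimes\xi$ with $\xi\in\ker C$, we have $\mathbf Ke=0$ and $z_k=H\xi$. Averaging (9) gives (5). With all $\Delta_k=\Delta$, the form (10) equals $Nq(\xi,\Delta,w)$, which gives (6).

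(b) By (5), the rows of $B_\phi^\top P+\Lambda H$ lie in the row space of $C$. For $N=1$, write this matrix as $\Lambda\widetilde L_1C$, take $\mathbf P=P$ and $L_1=\kappa P^{-1}C^\top$, and apply Finsler's lemma.

In the second case $B_\phi^\top$ is surjective, so there are matrices $X_k$ with

$$B_\phi^\top P+\Lambda H=B_\phi^\top\frac1N\sum_jX_jC_j .$$

Put $R_k=P+X_kC_k-\frac1N\sum_jX_jC_j$. Then

$$
\sum_kR_k=NP,\qquad B_\phi^\top R_k=-\Lambda H+B_\phi^\top X_kC_k,\qquad R_k\xi=P\xi\ \ (\xi\in\ker C). \tag{11}
$$

The skew-symmetric parts of the $R_k$ sum to zero. Since the graph Laplacian $\mathcal L$ has range $\mathbf 1^\perp$, there are skew-symmetric matrices $\Psi_k$ with

$$\sum_{j\in\mathcal N_k}(\Psi_k-\Psi_j)=\tfrac12(R_k-R_k^\top).$$

Let $\mathbf P_0$ have the diagonal blocks $\frac12(R_k+R_k^\top)$, the $(k,j)$ blocks $\Psi_k-\Psi_j$ for $j\in\mathcal N_k$, and zero blocks elsewhere. This matrix is symmetric, and its block row sums are the $R_k$. Set

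$$\mathbf S=\operatorname{diag}(C_k^\top C_k)+\mathcal L\otimes I,\qquad \mathbf D=I\otimes P^{-1},\qquad\mathbf P=\mathbf P_0+\mu\mathbf S,$$

and choose $\Lambda_k=\Lambda$, $\nu_k=\nu$ and

$$
\begin{aligned}
L_k&=\kappa P^{-1}C_k^\top,&\widetilde L_k&=\Lambda^{-1}B_\phi^\top(X_k+\mu C_k^\top),\\
K_{kj}&=\kappa P^{-1},&\widetilde K_{kj}&=\Lambda^{-1}B_\phi^\top(\mu I+\Psi_j-\Psi_k).
\end{aligned}\tag{12}
$$

Then $\mathbf K=\kappa\mathbf D\mathbf S$. Equality (9) follows from (11) and

$$(\mathbf Pe)_k=(R_k+\mu C_k^\top C_k)e_k+\sum_{j\in\mathcal N_k}(\mu I+\Psi_j-\Psi_k)(e_k-e_j).$$

The null space of $\mathbf S\ge0$ is $\mathcal Z=\{\mathbf 1\otimes\xi:\xi\in\ker C\}$. On it, $\mathbf P_0(\mathbf 1\otimes\xi)=\mathbf 1\otimes P\xi$. Thus $\mathbf P>0$ for large $\mu$. Moreover, $\mathbf D\mathbf P_0$ is the identity on $\mathcal Z$, so both $\mathbf P_0\mathbf D\mathbf S$ and its transpose vanish on $\mathcal Z$. It follows that $|e^\top\mathbf P_0\mathbf D\mathbf Se|\le c|\mathbf Se|^2$ for some $c$. We can therefore fix $\mu$ so large that also

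$$e^\top\mathbf P\mathbf D\mathbf Se=e^\top\mathbf P_0\mathbf D\mathbf Se+\mu(\mathbf Se)^\top\mathbf D(\mathbf Se)\ge|\mathbf Se|^2 .$$

Now (10) is at most $F-2\kappa|\mathbf Se|^2$, where $F$ is (10) with $\mathbf K=0$. For $e=\mathbf 1\otimes\xi\in\mathcal Z$ we have $F=\sum_kq(\xi,\Delta_k,w)$, which is negative definite. Finsler's lemma provides $\kappa$. ∎

### 3.2 Two motivating examples

Neither undirectedness nor the rank assumption can be dropped from Theorem 1(b). To see this, note that (9) implies

$$
B_\phi^\top\sum_jP_{kj}=-\Lambda_k(H-\widetilde L_kC_k),\qquad B_\phi^\top P_{kj}=0\ \text{ for } j\notin\mathcal N_k\cup\{k\}. \tag{13}
$$

**Example 1.** The oscillator of [1] has $n=6$ and no term $\theta$. The matrix $A$ is skew-symmetric, and for $j>i$ its entry $A_{ij}$ is $1$ if $j-i$ is odd and $0$ otherwise. The remaining data are

$$B_\phi=(1,0,0,-1,0,0)^\top,\qquad H^\top=B_w=\mathbf 1,\qquad y_k=x_{k+1}-x_k,$$

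with indices modulo 6. Place the estimators on a *directed* ring. No edge has a reverse edge, so (13) and the symmetry of $\mathbf P$ give $B_\phi^\top P_{kj}B_\phi=0$ for all $j\ne k$. Since $HB_\phi=C_2B_\phi=0$, the first identity in (13) then yields $B_\phi^\top P_{22}B_\phi=0$. This contradicts $\mathbf P>0$.

**Example 2.** Take two nodes joined by an undirected edge, with $n=2$, $H=I$, $y_k=x_k$, and a matrix $B_\phi$ with two equal columns. Apply the first identity in (13), with $k=1$, to $(0,1)^\top$. The left side has two equal entries. The right side has one zero entry and one negative entry.

In both examples no quadratic certificate exists at any level, so the conditions of [1] are infeasible. Section 6 shows that Problem 1 is nevertheless solvable for every $\gamma>0$.

## 4 A storage function with a sector margin

We will modify a quadratic storage function so that it tolerates small relative errors in the argument of $\phi$, whatever the slope.

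Let $X$ be a finite-dimensional inner product space with norm $\|\cdot\|$, and let $(h_i)$ be a finite family in $X$. For $h_i\ne0$, let $T_i$ be the orthogonal projection onto $h_i^\perp$. The first lemma is known, see [14], [15]. We include a short proof.

**Lemma 1.** *There is a constant $c_0$ such that every finite sequence $p_l=T_{i_l}p_{l-1}$ has length $\sum_l\|p_l-p_{l-1}\|\le c_0\|p_0\|$.*

**Proof.** We may assume $\|h_i\|=1$. For an index set $I$, let $X_I=\operatorname{span}\{h_i:i\in I\}$. We show by induction on $|I|$ that there are $c_I$ and $\vartheta_I<1$ with the following properties. A sequence with $p_0\in X_I$ and indices in $I$ has length at most $c_I\|p_0\|$. If it uses all of $I$, its last point has norm at most $\vartheta_I\|p_0\|$. The length bound then extends to all $p_0\in X$, because the part orthogonal to $X_I$ does not move.

The empty set is trivial. For $I\neq\emptyset$, call a sequence a *block* if it uses all of $I$ and its last index $i$ occurs only once. Let $p,p',p''$ be the first, penultimate and last points of a block. Put $J=I\setminus\{i\}$, and let $Q$ be the orthogonal projection onto $X_J$. By induction $\|Qp'\|\le\vartheta_J\|Qp\|$, so

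$$\|p\|^2-\|p''\|^2\ge(1-\vartheta_J^2)\|Qp'\|^2+\langle p',h_i\rangle^2 .$$

The right side is positive definite in $p'\in X_I$, and $\|p'\|\ge\|p''\|$. Hence $\|p''\|\le\vartheta_I\|p\|$ with one $\vartheta_I<1$ for all blocks.

Let $c'=1+\max_{i\in I}c_{I\setminus\{i\}}$. A block, or a sequence that omits an index, has length at most $c'$ times its initial norm. Every sequence splits into blocks and a remainder that omits an index. Since projections do not increase the norm, both claims follow, with $c_I=c'/(1-\vartheta_I)$. ∎

The next lemma adapts an idea from the Skorokhod problem. Convex sets that are flat near given hyperplanes were used by Dupuis and Ishii [16], and are related to projections by duality in [17], [18]. Here we also need the gradient to stay close to that of a prescribed quadratic form.

**Lemma 2.** *For each $\varepsilon\in(0,\frac12]$ there are $\delta>0$ and a continuously differentiable $U:X\to\mathbb R$ such that, for all $a\in X$ and with $p=\frac12\nabla U(a)$,*

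$$\tfrac12\|a\|^2\le U(a)\le\|a\|^2,\qquad\|p-a\|\le\varepsilon\|a\|, \tag{14}$$

$$\langle p,h_i\rangle\big(\langle a,h_i\rangle+d\big)\ge0\qquad\text{for all }i\text{ and all }|d|\le\delta\|a\|. \tag{15}$$

**Proof.** Zero vectors $h_i$ can be discarded. If no vector remains, take $U(a)=\|a\|^2$.

Let $\sigma(p)$ be $\|p\|$ plus the supremum of the lengths of all projection sequences starting at $p$. For fixed indices, the length is a seminorm in $p$. By Lemma 1, $\sigma$ is therefore a norm with $\|p\|\le\sigma(p)\le c\|p\|$, where $c=1+c_0$. Prepending one step to a sequence shows that

$$\sigma(p)\ge\sigma(T_ip)+\|p-T_ip\| .$$

Every subgradient $\xi\in\partial\sigma(p)$ thus satisfies $\langle\xi,p-T_ip\rangle\ge\|p-T_ip\|$. Since $p-T_ip=\langle p,h_i\rangle h_i/\|h_i\|^2$, this means

$$\operatorname{sgn}(\langle p,h_i\rangle)\,\langle\xi,h_i\rangle\ge\|h_i\|\qquad\text{if }\langle p,h_i\rangle\ne0. \tag{16}$$

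Put $\varepsilon_1=\varepsilon/c^2$ and

$$U(a)=\max_{p\in X}\big\{2\langle a,p\rangle-\|p\|^2-\varepsilon_1\sigma(p)^2\big\}.$$

This is the conjugate of a strongly convex function, evaluated at $2a$. It is continuously differentiable with $\nabla U(a)=2p$, where $p$ is the unique maximizer. Dropping the last term gives $U(a)\le\|a\|^2$, and testing with $p=a$ gives $U(a)\ge(1-\varepsilon)\|a\|^2$.

The maximizer satisfies $a=p+\varepsilon_1\sigma(p)\xi$ for some $\xi\in\partial\sigma(p)$. From $\langle\xi,p\rangle=\sigma(p)$ and $\|\xi\|\le c$, we obtain $\|p\|\le\|a\|$ and $\|a-p\|\le\varepsilon\|p\|$. This proves (14) and gives $\sigma(p)\ge\|a\|/2$.

If $\langle p,h_i\rangle=0$, then (15) is trivial. Otherwise (16) yields

$$\operatorname{sgn}(\langle p,h_i\rangle)\,\langle a,h_i\rangle\ge\tfrac12\varepsilon_1\|h_i\|\,\|a\| .$$

So (15) holds with $\delta=\frac12\varepsilon_1\min_i\|h_i\|$. ∎

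## 5 Distributed estimator design

From now on, $\mathcal G$ and $B_\phi$ are arbitrary. For a component $\mathcal S$, let $\mathcal U_{\mathcal S}$ be the intersection of the spaces $\ker C_j$ over all nodes $j$ that lie in $\mathcal S$ or have a directed path to it. Let $W_{\mathcal S}$ be the average of the $W_k$ over $\mathcal S$. The design condition is

$$\mathrm{CC}(\mathcal U_{\mathcal S},W_{\mathcal S},\gamma)\ \text{ holds for every component }\mathcal S. \tag{17}$$

For $k\in\mathcal S$, we write $\mathcal U_k=\mathcal U_{\mathcal S}$ and denote by $(P_k,\Lambda_k,\nu_k)$ one solution shared by all nodes of $\mathcal S$.

### 5.1 Estimator setup

Each node first selects, offline and in $N$ rounds, the output directions it will track. In round 1, node $k$ selects a maximal linearly independent set of rows of $C_k$. In round $d\ge2$, it goes through the rows that its neighbours held after round $d-1$. It appends each row that is linearly independent of those it already holds.

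Let $\Gamma_k$ be the resulting matrix, $\Gamma_{ks}$ its row $s$, and $d_{ks}\le N$ the round in which that row was selected. If $d_{ks}>1$, the row was copied from a *parent* $(j,s')$ with

$$j\in\mathcal N_k,\qquad\Gamma_{js'}=\Gamma_{ks},\qquad d_{js'}\le d_{ks}-1. \tag{18}$$

By induction, the rows held after round $d$ span the rows of all $C_j$ for which $j$ reaches $k$ in at most $d-1$ steps. Hence $\Gamma_k$ has full row rank and $\ker\Gamma_k=\mathcal U_k$. Define

$$M_k=P_k^{-1}\Gamma_k^\top(\Gamma_kP_k^{-1}\Gamma_k^\top)^{-1},\qquad\Pi_k=I-M_k\Gamma_k,$$

with $\Pi_k=I$ if $\Gamma_k$ is empty. Then $\Gamma_kM_k=I$, $\Pi_kM_k=0$ and $\Gamma_k\Pi_k=0$. The matrix $\Pi_k$ is the $P_k$-orthogonal projection onto $\mathcal U_k$, so it is constant on each component.

Each row has a scalar innovation $\iota_{ks}$. If $d_{ks}=1$, it is the corresponding entry of $y_k-C_k\hat x_k$. Otherwise $\iota_{ks}=\Gamma_{ks}(\hat x_j-\hat x_k)$, where $j$ is the parent node. The estimators are

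$$
\begin{aligned}
\dot{\hat x}_k&=f(\hat x_k)+g(u)+\rho\,\Pi_k\sum_j\omega_{kj}(\hat x_j-\hat x_k)+M_k\chi_k,\\
\chi_{ks}&=\kappa\iota_{ks}+\Gamma_{ks}B_\phi\Big[\phi\big(H\hat x_k+\kappa B_\phi^\top\Gamma_{ks}^\top\iota_{ks}\big)-\phi(H\hat x_k)\Big],
\end{aligned}\tag{19}
$$

where $\chi_k$ has the entries $\chi_{ks}$. Like (8), they have order $n$ and exchange only estimates.

The part $\Pi_k\hat x_k$ acts as a reduced-order circle criterion observer in the spirit of [13]. The part $\Gamma_k\hat x_k$ relays measurements along acyclic routes, as is done for linear plants in [5]. The new ingredient is the bracket in (19), which gives each relayed coordinate its own injection into $\phi$.

### 5.2 Filter gains design

**Theorem 2 ($\mathcal H_\infty$ performance on directed graphs).** *Consider the plant of Section 2.2 on a fixed directed graph, and suppose that (17) holds. For every sufficiently large $\rho$ there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, the estimators (19) solve Problem 1 at level $\gamma$. In particular, on a strongly connected graph the single centralized condition $\mathrm{CC}(\ker C,\frac1N\sum_kW_k,\gamma)$ suffices.*

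*If the measurements are $y_k=C_kx+\eta_k$ with $\eta\in\mathcal L_\infty$, then for some $c,\alpha>0$,*

$$|e(t)|\le c\Big(\exp(-\alpha t/2)\,|e(0)|+\|w\|_{\mathcal L_2}+\|\eta\|_{\mathcal L_\infty}\Big). \tag{20}$$

*The gain thresholds and all constants are the same for all $\phi$ and $\theta$ that satisfy the assumptions of Section 2.2 with the given $\tau$.*

**Proof.** Put $a_k=\Pi_ke_k$ and $b_k=\Gamma_ke_k$, so that $e_k=a_k+M_kb_k$. Let

$$\psi_k=\phi(Hx)-\phi(H\hat x_k),\qquad\Delta_k=\theta(\widetilde Hx)-\theta(\widetilde H\hat x_k).$$

Since $\Pi_j=\Pi_k$ whenever $\omega_{kj}>0$, the error equations are

$$\dot a_k=\Pi_k(Ae_k+B_\phi\psi_k+B_\theta\Delta_k+B_ww)-\rho\sum_j\omega_{kj}(a_k-a_j), \tag{21}$$

$$
\begin{aligned}
\dot b_{ks}={}&\Gamma_{ks}(Ae_k+B_\theta\Delta_k+B_ww)-\kappa\iota_{ks}\\
&+\Gamma_{ks}B_\phi\Big[\phi(Hx)-\phi\big(H\hat x_k+\kappa B_\phi^\top\Gamma_{ks}^\top\iota_{ks}\big)\Big].
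\end{aligned}\tag{22}
$$

If $d_{ks}=1$, then $\iota_{ks}$ equals $b_{ks}$ plus an entry of $\eta$. Otherwise $\iota_{ks}=b_{ks}-b_{js'}$, where $(j,s')$ is the parent.

Equip $X=\prod_k\mathcal U_k$ with the inner product $\langle a,a'\rangle=\sum_ka_k^\top P_ka_k'$. Let $h_{ki}\in X$ have the block $-\Pi_kB_{\phi,i}$ in position $k$ and zeros elsewhere. Writing $\lambda_{ki}$ for the diagonal entries of $\Lambda_k$, equality (5) gives

$$\langle a,h_{ki}\rangle=-a_k^\top P_kB_{\phi,i}=\lambda_{ki}H_ia_k\qquad\text{for all }a\in X. \tag{23}$$

Let $U$ and $\delta$ be given by Lemma 2 for this family. The storage function is

$$V=\max\Big\{U(a),\ \max_{k,s}\big(Rb_{ks}/d_{ks}\big)^2\Big\},\qquad R\ge1 .$$

Such maxima are standard in small-gain arguments [19]. By (14), $V$ lies between two positive multiples of $|e|^2$. Along a solution, it is locally absolutely continuous, and at almost every time its derivative equals that of any term attaining the maximum.

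We choose $\rho,\varepsilon,R,\kappa$, in this order, so that

$$\dot V\le-\alpha V-\sum_ke_k^\top W_ke_k+N\gamma^2|w|^2 \tag{24}$$

at almost every time with $V\ge4R^2|\eta|^2$.

*Step 1: choice of $\rho$.* For $p,a\in X$, define the quadratic form

$$
\begin{aligned}
G(p,a,e,\Delta,w)=\sum_k\Big[&2p_k^\top P_k\Big(Ae_k+B_\theta\Delta_k+B_ww-\rho\sum_j\omega_{kj}(a_k-a_j)\Big)\\
&+e_k^\top W_ke_k+\nu_k\big(|\widetilde He_k|^2-\tau^2|\Delta_k|^2\big)-\gamma^2|w|^2\Big].
\end{aligned}
$$

By (1), and because $P_k$ is constant on components, the coupling term in $G(a,a,a,\Delta,w)$ equals

$$-\rho\sum_{k,j}\omega_{kj}(a_k-a_j)^\top P_k(a_k-a_j).$$

The sum vanishes exactly when $a_k$ takes a common value $\xi_{\mathcal S}\in\mathcal U_{\mathcal S}$ on each component. In that case

$$G(a,a,a,\Delta,w)=\sum_{\mathcal S}\sum_{k\in\mathcal S}q_{\mathcal S}(\xi_{\mathcal S},\Delta_k,w),$$

where $q_{\mathcal S}$ is the form (7) of the component. This is negative definite by (17). Finsler's lemma gives, for every large $\rho$, an $\alpha>0$ with

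$$G(a,a,a,\Delta,w)\le-2\alpha\Theta,\qquad\Theta=\|a\|^2+|\Delta|^2+|w|^2. \tag{25}$$

*Step 2: the case $V=U(a)$.* Here $|b_{ks}|\le N\|a\|/R$ for all $k,s$. Hence $|e-a|\le c_1\|a\|/R$, with $c_1$ independent of $\varepsilon,R,\kappa$. Let $p=\frac12\nabla U(a)$. Since $G$ is a fixed quadratic form, (14) gives

$$|G(p,a,e,\Delta,w)-G(a,a,a,\Delta,w)|\le c_2(\varepsilon+1/R)\,\Theta, \tag{26}$$

with $c_2$ independent of $\varepsilon\le\frac12$, $R\ge1$ and $\kappa$. Fix $\varepsilon$ with $c_2\varepsilon\le\alpha/2$. This determines $U$ and $\delta$. Then fix $R$ such that

$$c_2/R\le\alpha/2,\qquad\lambda_{ki}|H_i|c_1/R\le\delta\quad\text{for all }k,i.$$

We have $\dot U=2\sum_kp_k^\top P_k\dot a_k$, and $p_k^\top P_k\Pi_k=p_k^\top P_k$ because $p_k\in\mathcal U_k$. By (3), $\psi_{ki}=\beta_{ki}H_ie_k$ with $\beta_{ki}\ge0$. By (21) and (23), the contribution of the $\psi_k$ to $\dot U$ is

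$$-2\sum_{k,i}\frac{\beta_{ki}}{\lambda_{ki}}\langle p,h_{ki}\rangle\Big(\langle a,h_{ki}\rangle+\lambda_{ki}H_i(e_k-a_k)\Big).$$

By (15) and the choice of $R$, this is nonpositive, however large the $\beta_{ki}$ are. Using $\tau|\Delta_k|\le|\widetilde He_k|$, and then (25) and (26), we obtain

$$\dot V+\sum_ke_k^\top W_ke_k-N\gamma^2|w|^2\le G(p,a,e,\Delta,w)\le-\alpha\Theta\le-\alpha V.$$

Thus (24) holds in this case for every $\kappa$.

*Step 3: the case $V=(Rb_{ks}/d_{ks})^2>U(a)$.* Put $m=\sqrt V/R$ and $\varsigma=\operatorname{sgn}b_{ks}$. Then $\varsigma b_{ks}=d_{ks}m$, while $|b_{js'}|\le d_{js'}m$ for all pairs $(j,s')$. Also $\|a\|^2\le2R^2m^2$. Hence $|e|\le c_3m$, with $c_3$ independent of $\kappa$.

If $d_{ks}>1$, then (18) gives $\varsigma\iota_{ks}\ge m$. If $d_{ks}=1$, then $\varsigma\iota_{ks}\ge m-|\eta|$. Since $V\ge4R^2|\eta|^2$, in both cases

$$\varsigma\iota_{ks}\ge m/2 .$$

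Let $\zeta_i=\Gamma_{ks}B_{\phi,i}$. By (3), there are $\beta_i\ge0$ such that $\varsigma$ times the last term of (22) equals

$$\sum_i\beta_i\big(\varsigma\zeta_iH_ie_k-\kappa\zeta_i^2\,\varsigma\iota_{ks}\big)\le m\sum_i\beta_i|\zeta_i|\big(c_3|H_i|-\tfrac12\kappa|\zeta_i|\big).$$

This is nonpositive provided that

$$\kappa\ge\frac{2c_3|H_i|}{|\Gamma_{ks}B_{\phi,i}|}\qquad\text{for all }k,s,i\text{ with }\Gamma_{ks}B_{\phi,i}\ne0. \tag{27}$$

The other terms of (22) then give $\varsigma\dot b_{ks}\le-\kappa m/2+c_4(m+|w|)$, with $c_4$ independent of $\kappa,k,s$. Since $1\le d_{ks}\le N$,

$$
\begin{aligned}
\dot V=\frac{2R^2m}{d_{ks}}\,\varsigma\dot b_{ks}
&\le-\frac\kappa NV+2c_4V+2c_4R\sqrt V\,|w|\\
&\le-\Big(\frac\kappa N-2c_4-\frac{c_4^2R^2}{N\gamma^2}\Big)V+N\gamma^2|w|^2 .
\end{aligned}
$$

Choose $c_5$ with $\sum_ke_k^\top W_ke_k\le c_5V$. Then (24) holds if $\kappa$ satisfies (27) and

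$$\kappa\ge N(\alpha+2c_4+c_5)+c_4^2R^2/\gamma^2. \tag{28}$$

These finitely many inequalities define $\kappa_0$.

*Step 4: integration.* Let $\bar V=4R^2\|\eta\|_{\mathcal L_\infty}^2$ and $Y=\max\{V-\bar V,0\}$. On the set where $Y=0$ we have $\dot Y=0$ almost everywhere, and elsewhere (24) applies. So $\dot Y\le-\alpha Y+N\gamma^2|w|^2$ almost everywhere, and

$$V(t)\le\exp(-\alpha t)V(0)+N\gamma^2\|w\|_{\mathcal L_2}^2+\bar V.$$

The estimates therefore exist as long as the plant solution does, and (20) holds. For $w=0$ and $\eta=0$, this is exponential convergence. For $\eta=0$, inequality (24) holds almost everywhere, and integrating it gives (4) with $I_0=V(0)$. No constant depended on $\phi$, or on $\theta$ except through $\tau$. ∎

**Corollary 1.** *If the conditions of [1, Theorem 3] hold at level $\gamma$, then (17) holds at the same level.*

**Proof.** Apply Remark 1 and Theorem 1(a) to each component of the undirected graph. ∎

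**Remark 2.** If the $W_k$ agree within each component, then (25) already holds with $\rho=0$. Node $k$ then needs only the numbers $\Gamma_{ks}\hat x_j$ from its parents. These are at most $n$ scalar signals in total, whatever its degree.

### 5.3 Numerical calculation

On a strongly connected graph, the design has two steps.

**Step 1.** Solve (5) and (6) with $\mathcal U=\ker C$ and the averaged weight. Finding the infimum of the feasible $\gamma^2$ is a semidefinite program. The size of (6) is at most $n+\dim\theta+\dim w$, and the graph does not appear.

**Step 2.** Compute $\Gamma_k,M_k,\Pi_k$. Choose $\rho$ so that (25) holds and $\kappa$ so that (27) and (28) hold. Under the assumptions of Theorem 1(b), one can instead use (8) with (12), choosing first $\mu$ and then $\kappa$ by the eigenvalue conditions in that proof.

Unlike in the two-step procedure of [1], the second step is guaranteed to be feasible whenever the first is. There are three costs. The gain thresholds may be large. The offline design uses network-wide data. Finally, (19) evaluates $\phi$ up to $n+1$ times per node.

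## 6 Examples

In Example 1, $\ker C$ is spanned by $\mathbf 1$, and $A\mathbf 1=(3,1,1,-1,-1,-3)^\top$. For $s\in\mathbb R$, put

$$v=(-2,\,1-s,\,1,\,4,\,1+s,\,1)^\top,\qquad P=I-\tfrac16\mathbf 1\mathbf 1^\top+\tfrac16vv^\top .$$

Since $v^\top\mathbf 1=6$, we have $P>0$ and $P\mathbf 1=v$. Further, $B_\phi^\top v=-6=-H\mathbf 1$, so (5) holds with $\Lambda=1$. Since $v^\top A\mathbf 1=-12-2s$, a Schur complement reduces (6) to

$$24+4s>\mathbf 1^\top W\mathbf 1+36/\gamma^2 .$$

For any weights and any $\gamma>0$, this holds when $s$ is large.

On the undirected ring, for which [1] reports a numerical design with $\gamma=4$, Theorem 1 therefore reaches every level $\gamma>0$ with the original estimators. On the directed ring, where those estimators have no quadratic certificate, Theorem 2 still reaches every level $\gamma>0$.

In Example 2, $\ker C=\{0\}$, so (17) holds for every $\gamma>0$. The implication in Corollary 1 is thus strict even on an undirected graph with two nodes.

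## 7 Conclusion

For the plants considered here, every performance level certified by the centralized circle criterion can be attained on every fixed strongly connected graph by estimators of the order of the plant. On connected undirected graphs with $B_\phi$ of full column rank, the same LMI characterizes exactly when the estimators of [1] have a quadratic certificate.

The benchmark throughout is the circle criterion, and we do not claim optimality among all nonlinear estimators. As in [1], the $\mathcal H_\infty$ level refers to process disturbances. For measurement noise we have proved only the bound (20).
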